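# An expectation threshold for the detectability of finite stochastic block models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a logarithmic factor in the density, when one instance of a stochastic block model (SBM) with known parameters can be distinguished from an Erdős–Rényi graph. The number of nodes, the number and sizes of the blocks, and the connection probabilities are arbitrary. The criterion is a convex program whose only inputs are the absolute values of the signed subgraph densities of the model. Its dual shows that, up to the same factor, undetectability is always explained by a first moment applied to one part of each subgraph and a second moment applied to the rest. If the largest connection probability is $b$ times the reference density, the factor is of order $\log b/\log\log b$ for large $b$, and we prove that this order is optimal for our criterion. The second moment alone can be wrong by nearly a factor $b$. We obtain corresponding bounds on the Kullback–Leibler divergence, on link prediction, and on the fraction of detectable instances of latent-variable models. A case study gives a closed formula for every planted planar graph.

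## I. INTRODUCTION

The stochastic block model [1] generates networks whose edges depend on a hidden partition of the nodes. If that dependence is too weak, or the edges too few, the partition leaves no usable trace [2]. The location of this detectability limit is now known for several families of models. Most of these results concern infinite networks with a few large blocks, whose connection probabilities are all of the same order.

Young, Desrosiers, Hébert-Dufresne, Laurence, and Dubé [3] studied the limit at finite size and for arbitrary parameters. Their tool is the log-likelihood ratio $\mathcal L$ of the SBM to an Erdős–Rényi graph, as computed by an observer who knows the partition. They closed with two questions. Can the threshold of a general SBM be found within a finite-size theory? And can their necessary condition be replaced by one that is also sufficient?

A central obstacle is *contrast*. A finite network may contain blocks that are orders of magnitude denser than the whole. The standard tool for proving undetectability, the second moment of the likelihood ratio, is then dominated by subgraphs that almost never occur. The usual remedy is to guess these subgraphs and remove them, one model at a time.

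We give a criterion that works at every contrast. It assigns to each finite SBM a density $\rho_E$, which we call its *expectation threshold*. The model is indistinguishable from a random graph at densities well below $\rho_E$. It is distinguishable at densities well above $\ell\rho_E$, where $\ell\sim\log b/\log\log b$ and $b$ is the contrast. All other constants are absolute. For the problem of distinguishing the two ensembles, this answers both questions up to a factor of order $\ell$. The result has the same form as the Kahn–Kalai theorem for increasing properties [4–7], although the likelihood ratio of an SBM is in general not monotone in the edges.

Section II defines the model and reviews earlier work. Section III states the criterion, its dual, and the optimality of the logarithm. Section IV treats average detectability and inference, and Sec. V treats the fraction of detectable instances. Section VI specializes the results to general modular graphs, and Sec. VII concludes. Appendix A constructs the test, and Appendix B contains the proofs of the theorems.

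## II. STOCHASTIC BLOCK MODEL

### A. Definition of the model

There are $n$ nodes, and $\mathcal E$ is the set of their $m=\binom n2$ pairs. The partition $\sigma$ is uniform among the assignments of the nodes to $q$ blocks of sizes $n_1,\dots,n_q$. Given $\sigma$, the pair $e=\{i,j\}$ is an edge ($a_e=1$) with probability $p_e=p_{\sigma_i\sigma_j}\in[0,1]$, independently of the other pairs. We allow $q=n$.

Let $\mathbb P$ be the law of the network $G$, averaged over $\sigma$. Let $\mathbb Q$ be the Erdős–Rényi law of density $\rho$. The natural choice of $\rho$ is the average density of the SBM, but any value may be used. **We assume throughout that $0<\rho\le1/2$.** Larger densities reduce to this case by taking graph complements. Write

$$
p_{rs}=\rho(1+\epsilon_{rs}),\qquad b=\max\{1,\ \max_{r,s}p_{rs}/\rho\},
$$

and let $\ell$ be the least integer $\ell\ge3$ such that $\ell^\ell\ge b$. When we vary $\rho$, the matrix $\epsilon$ and the block sizes stay fixed.

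Difficulty is measured by the smallest possible sum of the two error probabilities of a test,

$$
\mathcal R=\sum_G\min\{\mathbb P(G),\mathbb Q(G)\}.
$$

The test knows the parameters but not $\sigma$, and its running time is unrestricted.

### B. Signed subgraph densities

For $U\subseteq\mathcal E$, define

$$
\tau(U)=\mathbb E_\sigma\prod_{e\in U}\epsilon_e ,\qquad \epsilon_{\{i,j\}}=\epsilon_{\sigma_i\sigma_j}.
$$

This number depends on $U$ only through its shape. The products $\chi_U=\prod_{e\in U}(a_e-\rho)/\sqrt{\rho(1-\rho)}$ form an orthonormal basis under $\mathbb Q$. Expanding the likelihood pair by pair gives

$$
Z:=\frac{\mathbb P}{\mathbb Q}=\sum_U\Big(\frac{\rho}{1-\rho}\Big)^{|U|/2}\tau(U)\chi_U. \tag{1}
$$

The second moment of $Z$ under $\mathbb Q$ is therefore $M(\rho/(1-\rho))$, where

$$
M(x)=\sum_Ux^{|U|}\tau(U)^2 .
$$

### C. Earlier work on detectability

In the sparse limit, the threshold is known for two symmetric blocks [8,9], for symmetric disassortative models [10], and, in a recent preprint, for three symmetric blocks [11]. Reference [12] relates testing, recovery, and mutual information in this limit.

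The closest result for general parameters is due to Banks, Moore, Neeman, and Netrapalli [13]. They derive a second-moment condition for the undetectability of sparse SBMs with a fixed number of blocks and equal expected degrees. For symmetric models, they also prove a converse that matches up to a constant when the contrast is bounded. Reference [14] bounds the recovery threshold of symmetric models with a growing number of blocks.

Verzelen and Arias-Castro [15] treat a single hidden community with a truncated second moment. Elimelech and Huleihel [16] study arbitrary planted subgraphs. They characterize the dense regime and note that their bounds are not tight for general densities. Expectation thresholds have also been used to study the recovery of a fully planted subgraph [17]. To our knowledge, no earlier criterion locates the limit of every finite SBM within a logarithmic factor.

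Our proof borrows three ideas. Spread measures come from Talagrand [5]. Our estimate under $\mathbb Q$ is a form of the global hypercontractive inequality of Keevash, Lifshitz, Long, and Minzer [18], proved by the replacement argument used by Keller, Lifshitz, and Marcus [19]. Our estimate under $\mathbb P$ is modeled on reverse hypercontractivity [20,21] and its use in information theory [22]. The new step is a single statistic that satisfies both estimates at arbitrary contrast.

## III. DETECTABILITY OF FINITE NETWORKS

### A. Failure of the second moment

Take one block of fixed size $k\ge5$ with $p_{11}=n^{-1/2+2/k}$, and set all other probabilities to $\rho=1/n$. The second moment diverges, since the term in which two copies of the block coincide is already of order

$$
n^{-k}(p_{11}^2/\rho)^{\binom k2}=n^{k-2}.
$$

Yet $1-\mathcal R\le\binom k2p_{11}\to0$. The model remains undetectable after all probabilities are multiplied by any factor $o(n^{1/2-2/k})$. Since $b=n^{1/2+2/k}$, the second moment misplaces the limit by a factor $b^{1-O(1/k)}$.

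### B. The expectation threshold

A family of weights $\nu(U)\ge0$ is **$x$-spread** if

$$
\sum_{U\supseteq J}\nu(U)\le x^{|J|}\qquad\text{for all }J\subseteq\mathcal E. \tag{2}
$$

The case $J=\emptyset$ says that the total weight is at most one. Define

$$
\mathcal K(x)=\max_{\nu\ x\text{-spread}}\ \sum_{U\neq\emptyset}|\tau(U)|\sqrt{x^{|U|}\nu(U)}. \tag{3}
$$

If only the constraint $J=\emptyset$ were imposed, the maximum would be $\sqrt{M(x)-1}$. The other constraints limit the weight that can be placed on rare subgraphs.

For $s\ge1$, an $x$-spread family is also $sx$-spread. Conversely, multiplying an $sx$-spread family by $s^{-|U|}$ makes it $x$-spread. Hence

$$
\sqrt s\,\mathcal K(x)\le\mathcal K(sx)\le s^m\mathcal K(x). \tag{4}
$$

Unless $\mathbb P=\mathbb Q$, the equation $\mathcal K(\rho_E)=1$ therefore has a unique solution. This is the expectation threshold.

**Theorem 1 (Detectability limit).** *Every SBM satisfies*

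$$
1-\tfrac12\mathcal K(4\rho)\ \le\ \mathcal R\ \le\ \Big[1+\mathcal K\Big(\frac{\rho}{30\ell}\Big)^2\Big]^{-3/8}. \tag{5}
$$

*In particular,*

$$
\begin{aligned}
\mathcal R&\ge1-\sqrt{\rho/\rho_E} &&\text{if }\rho\le\rho_E/4,\\
\mathcal R&\le(30\ell\rho_E/\rho)^{3/8}&&\text{if }\rho\ge30\ell\rho_E .
\end{aligned}
$$

Since $b\le1/\rho$, we have $\ell=O(\log n/\log\log n)$ whenever $\rho\ge n^{-2}$.

The left inequality in Eq. (5) holds because the squared Fourier coefficients of a bounded test are always spread. The right inequality is the substantial one. It turns a spread family into a test, without any information on the variance of subgraph counts in the SBM.

### C. Interpretation: Cores and extensions

A *core rule* $j$ selects a subset $j(U)\subseteq U$ of each nonempty $U$. Define

$$
\mathcal C(x)=\min_j\ \sum_Jx^{|J|}\Big[\sum_{U:\,j(U)=J}x^{|U\setminus J|}\tau(U)^2\Big]^{1/2}. \tag{6}
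$$

The outer sum is a first moment, since $x^{|J|}$ is the probability that a random graph of density $x$ contains the core $J$. The bracket is a second moment over the extensions of that core. The rule $j(U)=\emptyset$ gives the usual second moment, and the rule $j(U)=U$ gives a pure first moment.

**Theorem 2 (Dual form).** *For every SBM and every $x>0$, we have $\mathcal K(x)\le\mathcal C(x)\le\mathcal K(2x)$.*

Thus a core rule of small cost at $4\rho$ proves undetectability. Conversely, if every core rule has large cost at $\rho/60\ell$, the model is detectable.

Spread families can be built from bounded templates. Take any array $g\in[-1,1]^{\mathcal E}$ and any $x\le1/2$. Let $\tau_g$ and $M_g$ be defined as $\tau$ and $M$, using a uniformly relabeled copy of $g$ in place of $\epsilon$. With two independent copies $g',g''$,

$$
\sum_{U\supseteq J}x^{|U|}\tau_g(U)^2=\mathbb E\prod_{e\in J}xg'_eg''_e\prod_{e\notin J}(1+xg'_eg''_e)\le(2x)^{|J|}M_g(x),
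$$

because $|xg'_eg''_e|\le2x(1+xg'_eg''_e)$. The family $x^{|U|}\tau_g(U)^2/M_g(x)$ is therefore $2x$-spread, and

$$
1+\mathcal K(2x)\ge\frac{\sum_Ux^{|U|}|\tau(U)\tau_g(U)|}{\sqrt{M_g(x)}}.
$$

The choice $g=\epsilon/b$ gives

$$
1+\mathcal K(2x)\ge\sqrt{M(x/b^2)}. \tag{7}
$$

So at bounded contrast, the criterion reduces to the second moment, up to a constant factor in the density.

### D. The logarithm cannot be removed

**Theorem 3 (Optimality).** *Let $d=\frac14\log n$ and $\rho=d/n$. Consider two blocks of sizes $3$ and $n-3$, with*

$$
p_{11}=1/d,\qquad p_{12}=0,\qquad p_{22}=\rho .
$$

*As $n\to\infty$, we have $\mathcal R\to1$ and $\mathcal K(33\rho/\ell)\to\infty$. Hence the factor $30\ell$ in Eq. (5) cannot be replaced by any function of $b$ that is $o(\log b/\log\log b)$.*

The cause is the one familiar from the threshold for perfect matchings. Isolated nodes survive until the average degree is logarithmic, and the small block hides among them.

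## IV. AVERAGE DETECTABILITY

### A. The accessible part of the log-likelihood

The average detectability of Ref. [3] is given by $m\langle\mathcal L\rangle=\sum_e\mathrm{kl}(p_e\|\rho)$, where $\mathrm{kl}$ is the Kullback–Leibler divergence of two Bernoulli variables. An observer who does not know $\sigma$ has access to

$$
D(\rho):=\mathbb E_{\mathbb P}\log Z=m\langle\mathcal L\rangle-I(\sigma;G),
$$

where $I$ denotes mutual information. The function $\mathcal K$ bounds this difference on both sides.

**Theorem 4 (Divergence).** *Every SBM satisfies*

$$
\frac\ell2\log\Big[1+\mathcal K\Big(\frac\rho{30\ell}\Big)^2\Big]\le D(\rho)\le\log(8b^2)\,\Big[4+\log_2\big(1+\mathcal K(8\rho)\big)\Big]. \tag{8}
$$

### B. Inference

We measure inference by link prediction, which is meaningful for any number and sizes of blocks. Let $\hat p_e=\mathbb E[p_e\mid(a_{e'})_{e'\ne e}]$, and set

$$
\mathcal I(\rho)=\sum_e\mathbb E\,\mathrm{kl}(\hat p_e\|\rho).
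$$

This is $m\langle\mathcal L\rangle$ with the true probabilities replaced by inferred ones. A standard chain-rule argument, given in Appendix B, shows that

$$
D(\rho)\le\mathcal I(\rho)\le D(2\rho). \tag{9}
$$

The right inequality requires $\rho\le1/4$ and $b\rho\le1/2$, so that the doubled model is admissible. Under these conditions, Theorem 4 bounds the optimal gain in prediction on both sides.

The lower bound also produces a correlated partition. Let $\sigma'$ be a sample from the posterior. The inequality $\mathrm{kl}(p\|\rho)\le(p-\rho)^2/[\rho(1-\rho)]$ and Jensen's inequality give

$$
\frac{\rho}{1-\rho}\,\mathbb E\sum_e\epsilon_e(\sigma)\epsilon_e(\sigma')\ge\mathcal I(\rho).
$$

When $\rho$ is the average density, the left side would vanish for a partition $\sigma'$ independent of $\sigma$.

### C. Equivalent stochastic block models

Reference [3] groups models by their value of $\langle\mathcal L\rangle$. Theorem 1 gives a comparison in terms of the error itself. If two SBMs on $n$ nodes satisfy $|\tau'(U)|\le|\tau(U)|$ for all $U$, then $\rho_E\le\rho_E'$.

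Suppose that the primed model has error at most $1/2$ at density $\rho$, so that $\rho_E'\le4\rho$. The unprimed model then has error at most $s^{-3/8}$ at every admissible density $120s\ell\rho$ with $s\ge1$. The signs of the subgraph densities can therefore move the limit by a factor of order $\ell$ at most.

## V. DETECTABILITY DISTRIBUTION

With fixed block sizes, all partitions are equally hard to detect. This fails for random block sizes, graphons, and geometric models. In the spirit of the $\eta$-detectability of Ref. [3], we then ask what fraction $\eta$ of the latent configurations can be detected.

Let $\mu$ be any probability law on arrays $(p_e)\in[0,1]^{\mathcal E}$ with $p_e\le b\rho$. Edges are independent given the array. For a law $\mu'$, define $\mathcal K_{\mu'}$ by Eq. (3) with $\tau(U)=\int\prod_{e\in U}(p_e/\rho-1)\,d\mu'$. For $0\le\eta<1$, set

$$
\mathcal K_\eta(x)=\inf\{\mathcal K_{\mu'}(x):\ \mu'\text{ a probability law},\ (1-\eta)\mu'\le\mu\}.
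$$

**Theorem 5 (Detectable fraction).** *In this setting:*

*(i) Every test with false-alarm probability $\delta$ has power at most $\eta+\delta+\frac12\mathcal K_\eta(4\rho)$.*

*(ii) Let $\delta=[1+\mathcal K_\eta(\rho/30\ell)^2]^{-3/8}$. There is a test with false-alarm probability at most $\delta$ that has power at least $1-\delta$ against each array in a set of $\mu$-measure greater than $\eta$.*

## VI. CASE STUDY: GENERAL MODULAR GRAPHS

### A. Contribution of one motif

A motif is a graph without isolated nodes, up to isomorphism, and $|F|$ is its number of edges. Let $N(J,F)$ count the copies of $J$ in $F$, with $N(\emptyset,F)=1$. Let $N(F)$ count the copies of $F$ in the complete graph on $n$ nodes.

Distribute a total weight $w$ evenly over the copies of $F$. By double counting, those that contain a given copy of $J$ have weight $wN(J,F)/N(J)$. The largest $w$ allowed by Eq. (2) thus contributes

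$$
\mathcal K_F(x)=|\tau(F)|\Big[N(F)x^{|F|}\,\min_{J\subseteq F}\frac{N(J)x^{|J|}}{N(J,F)}\Big]^{1/2} \tag{10}
$$

to Eq. (3). The minimum, which includes $J=\emptyset$, resembles the one that governs the appearance of small subgraphs [23].

The objective in Eq. (3) is concave in $\nu$. Averaging over relabelings of the nodes therefore gives an invariant maximizer, whose restriction to each motif is still spread. Hence, for every SBM,

$$
\max_F\mathcal K_F(x)\le\mathcal K(x)\le\sum_F\mathcal K_F(x). \tag{11}
$$

### B. A closed formula for planar structures

In a general modular graph [24], each pair of blocks has one of two probabilities, $p_{\rm in}$ or $p_{\rm out}$. Let $\Gamma$ be the graph formed by the node pairs of the inner type. Take $\rho=p_{\rm out}$ and $p_{\rm in}=b\rho$, with $b>1$.

**Corollary 6.** *If $\Gamma$ is planar and has at least one edge, then $\rho_\Gamma/2304\le\rho_E\le\rho_\Gamma$, where*

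$$
\rho_\Gamma=\min_{\emptyset\ne F\subseteq\Gamma}\ \max_{J\subseteq F}\left[\frac{N(F)\,N(J,F)}{(b-1)^{2|F|}\,N(F,\Gamma)^2\,N(J)}\right]^{1/(|F|+|J|)} .
$$

*Proof.* Here $\tau(F)=(b-1)^{|F|}N(F,\Gamma)/N(F)$, so Eq. (10) gives $\max_F\mathcal K_F(\rho_\Gamma)=1$. By Eq. (11), $\rho_E\le\rho_\Gamma$.

There are at most $12^k$ rooted planar maps with $k$ edges [25]. Summing over the sizes of the components, there are at most $24^k$ planar motifs with $k$ edges. Only planar motifs contribute, and $\mathcal K_F(x/48^2)\le48^{-|F|}\mathcal K_F(x)$. Therefore $\mathcal K(\rho_\Gamma/48^2)\le\sum_{k\ge1}2^{-k}=1$. ∎

With Theorem 1, this locates the limit of every planted forest, cycle, or planar lattice within a factor $O(\ell)$, for any size and any contrast.

## VII. CONCLUSION

We have given a condition for distinguishing a finite SBM from a random graph that is necessary and sufficient up to a factor of order $\ell$ in the density. The same function bounds the divergence and the gain in link prediction, and it extends to latent-variable models with conditionally independent edges.

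The result has two limitations. It does not give a sharp threshold, and Theorem 3 shows that reaching an absolute constant would require a different criterion. Moreover, Eq. (3) is a program of exponential size. As with other expectation thresholds, one uses it by exhibiting a spread family or a core rule. It would be valuable to know whether a few standard core rules suffice for all models with a given number of blocks.

## APPENDIX A: CONSTRUCTION OF THE TEST

Set

$$
t=\frac1{30\ell},\qquad x=t\rho,\qquad\gamma=\sqrt{t/\rho}=\frac t{\sqrt x},\qquad\lambda=\tfrac14x^{1-\ell/2}.
$$

Let $\zeta_e$ be independent uniform signs, and put

$$
\xi_e=\gamma\,[(1+3\zeta_e)a_e-\rho].
$$

For a polynomial $f(u)=\sum_Uf_U\prod_{e\in U}u_e$, let $\partial_Jf$ be its mixed derivative in the variables of $J$. Our statistic is

$$
S_f(G)=\sum_{J\subseteq\mathcal E}\lambda^{|J|}\,\mathbb E_\zeta|\partial_Jf(\xi)|^\ell. \tag{A1}
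$$

It is positive unless $f=0$.

### 1. A single pair of nodes

For $a\in\{0,1\}$ and real $\alpha,\beta$, not both zero, define

$$
\Phi_a=\Phi_a(\alpha,\beta)=\big(\mathbb E_\zeta|\alpha+\beta\xi|^\ell+\lambda|\beta|^\ell\big)^{1/\ell}.
$$

**Lemma A1.** *Let $\omega$ be uniform on $\pm[2(\ell-1)]^{-1/2}$. Then*

$$
\rho\Phi_1^\ell+(1-\rho)\Phi_0^\ell\le\mathbb E|\alpha+\beta\omega|^\ell+2\lambda|\beta|^\ell .
$$

*Proof.* We may assume $\alpha\ge0$. If $a$ has mean $\rho$, then $\mathbb E\xi=0$, $\mathbb E\xi^2\le10t$, and $|\xi|\le4\gamma$. Put $w=|\beta|/\sqrt x$. Taylor's theorem gives

$$
\mathbb E|\alpha+\beta\xi|^\ell\le\alpha^\ell+\frac{\ell-1}6\,\beta^2(\alpha+4tw)^{\ell-2}.
$$

If $w\le2\alpha$, the last term is at most $\frac\ell4\alpha^{\ell-2}\beta^2$, because $(1+8t)^\ell\le e^{4/15}<3/2$.

If $w>2\alpha$, then $\alpha+4tw\le\frac35w$. Since $(\ell-1)(3/5)^{\ell-2}\le6/5$ for integers $\ell\ge3$, the last term is at most $\frac15\beta^2w^{\ell-2}\le\lambda|\beta|^\ell$.

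Finally, the binomial theorem gives

$$
\mathbb E|\alpha+\beta\omega|^\ell\ge\mathbb E(\alpha+\beta\omega)^\ell\ge\alpha^\ell+\tfrac\ell4\alpha^{\ell-2}\beta^2 .
$$

In both cases, then, $\mathbb E|\alpha+\beta\xi|^\ell\le\mathbb E|\alpha+\beta\omega|^\ell+\lambda|\beta|^\ell$. Add $\lambda|\beta|^\ell$ to both sides. ∎

**Lemma A2.** *If $0\le p\le\min\{1,b\rho\}$, then*

$$
\Big(\frac p{\Phi_1}+\frac{1-p}{\Phi_0}\Big)^{-1}\ge|\alpha+\beta\gamma(p-\rho)| .
$$

*Proof.* Put $y=\alpha-\beta\gamma\rho$ and $z=\beta\gamma$, so that the right side is $|y+pz|$. We have

$$
\lambda\gamma^{-\ell}=\tfrac\rho4(30\ell)^{\ell-1}\ge\rho(3\ell)^\ell\ge3^\ell p,
$$

where we used $10^{\ell-1}\ge12\ell$ and then $\ell^\ell\ge b$. Also, the $L^\ell$ norm dominates the $L^2$ norm. Therefore

$$
\Phi_0^\ell\ge|y|^\ell+p(3|z|)^\ell,\qquad\Phi_1^2\ge(y+z)^2+9z^2 .
$$

Suppose first that $|z|\ge|y|/2$. Then $9z^2\ge4|yz|$, so $\Phi_1\ge|y|+|z|$. By convexity,

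$$
(|y|+p|z|)^\ell\le(1-p)|y|^\ell+p(|y|+|z|)^\ell\le\Phi_0^\ell .
$$

Both $\Phi_0$ and $\Phi_1$ are at least $|y+pz|$, and so is their weighted harmonic mean.

Suppose next that $|z|<|y|/2$. By homogeneity, take $y=1$. Then $\Phi_0\ge1$, and

$$
(1-z)^2\Phi_1^2\ge(1-z^2)^2+\tfrac94z^2\ge1 .
$$

It follows that $p/\Phi_1+(1-p)/\Phi_0\le1-pz\le1/(1+pz)$. ∎

### 2. The whole network

**Proposition A3.**

*(i) If the family $f_U^2$ is $x$-spread, then $\mathbb E_{\mathbb Q}S_f\le1$.*

*(ii) If the $a_e$ are independent with means $p_e=\rho(1+\epsilon_e)\le b\rho$, then*

$$
\mathbb E\,S_f^{-1/\ell}\le1/|f(\sqrt x\,\epsilon)| .
$$

*Proof.* Number the pairs $1,\dots,m$, and write $[k]=\{1,\dots,k\}$.

(i) Let the $\omega_e$ be independent copies of $\omega$. Under $\mathbb Q$, define

$$
T_k=\sum_J\lambda^{|J|}2^{|J\cap[k]|}\,\mathbb E|\partial_Jf(\omega_1,\dots,\omega_k,\xi_{k+1},\dots,\xi_m)|^\ell .
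$$

Pair each $J\not\ni k$ with $J\cup\{k\}$, and fix all variables except the $k$th. Lemma A1 then gives $T_{k-1}\le T_k$. Thus $\mathbb E_{\mathbb Q}S_f=T_0\le T_m$.

Bonami's inequality [26] states that, for independent uniform signs,

$$
\Big\|\sum_Uc_U(\ell-1)^{-|U|/2}\prod_{e\in U}\zeta_e\Big\|_\ell\le\Big(\sum_Uc_U^2\Big)^{1/2}.
$$

Applying it to each term of $T_m$ yields

$$
T_m\le\sum_J(2\lambda)^{|J|}B_J^{\ell/2},\qquad B_J=\sum_{U\supseteq J}2^{-|U\setminus J|}f_U^2 .
$$

Spreadness gives $B_J\le x^{|J|}$, and $2\lambda x^{\ell/2-1}=1/2$. Hence

$$
T_m\le\sum_J2^{-|J|}B_J=\sum_Uf_U^2\le1 .
$$

(ii) Let $u_e=\gamma(p_e-\rho)=\sqrt x\,\epsilon_e$. We may assume $f(u)\ne0$. Define

$$
S_k=\sum_{J\subseteq[k]}\lambda^{|J|}\,\mathbb E_\zeta|\partial_Jf(\xi_1,\dots,\xi_k,u_{k+1},\dots,u_m)|^\ell ,
$$

so that $S_0=|f(u)|^\ell$ and $S_m=S_f$. Given $a_1,\dots,a_{k-1}$, there are finitely many $c_i>0$ and nonzero pairs $(\alpha_i,\beta_i)$ such that

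$$
S_{k-1}=\sum_ic_i|\alpha_i+\beta_iu_k|^\ell,\qquad S_k=\sum_ic_i\,\Phi_{a_k}(\alpha_i,\beta_i)^\ell .
$$

By the reverse Minkowski inequality, the map $X\mapsto(\mathbb EX^{-1/\ell})^{-\ell}$ is superadditive on positive random variables. Apply it to the average over $a_k$, and use Lemma A2 on each term. This gives

$$
\mathbb E[S_k^{-1/\ell}\mid a_1,\dots,a_{k-1}]\le S_{k-1}^{-1/\ell}.
$$

Iterating over $k$ proves the claim. ∎

## APPENDIX B: DETAILED PROOFS

### 1. Proof of Theorem 1

*Left inequality.* Let $g=\sum_U\hat g(U)\chi_U$ satisfy $|g|\le1$. Let $\Delta_eg$ be the difference between its values at $a_e=1$ and $a_e=0$, and let $\Delta_J=\prod_{e\in J}\Delta_e$. Then $|\Delta_Jg|\le2^{|J|}$, and Parseval's identity gives

$$
\sum_{U\supseteq J}\hat g(U)^2=[\rho(1-\rho)]^{|J|}\,\mathbb E_{\mathbb Q}(\Delta_Jg)^2\le(4\rho)^{|J|}.
$$

So $\hat g^2$ is $4\rho$-spread. Let $Z_{>k}$ be the part of Eq. (1) with $|U|>k$. Since $\rho/(1-\rho)\le2\rho$,

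$$
\mathbb E_{\mathbb Q}[gZ_{>k}]\le\sum_{|U|>k}|\tau(U)|\sqrt{(2\rho)^{|U|}\hat g(U)^2}.
$$

Taking $g=\operatorname{sgn}Z_{>k}$ yields

$$
\mathbb E_{\mathbb Q}|Z-1|\le\mathcal K(4\rho),\qquad\mathbb E_{\mathbb Q}|Z_{>k}|\le2^{-k}\mathcal K(8\rho). \tag{B1}
$$

The first expectation equals $2(1-\mathcal R)$.

*Right inequality.* Let $x=\rho/30\ell$, $K=\mathcal K(x)$, and $c=(1+K^2)^{-1/2}$. Choose a maximizer $\nu$ in Eq. (3) that is invariant under relabelings, as in Sec. VI A. Define

$$
f_\emptyset=c,\qquad f_U=cK\operatorname{sgn}\tau(U)\sqrt{\nu(U)}\quad(U\ne\emptyset).
$$

The family $f_U^2$ is $x$-spread, because $cK\le1$ and $c^2+c^2K^2=1$.

The polynomial $f$ is invariant under relabelings, and any two partitions with the given block sizes differ by a relabeling. So $f(\sqrt x\,\epsilon(\sigma))$ does not depend on $\sigma$, and it equals its average $c+cK^2=1/c$. Proposition A3 now gives

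$$
\mathbb E_{\mathbb Q}S_f\le1,\qquad\mathbb E_{\mathbb P}S_f^{-1/\ell}\le c. \tag{B2}
$$

By Hölder's inequality,

$$
\mathcal R\le\sum_G\mathbb P^{\frac\ell{\ell+1}}\mathbb Q^{\frac1{\ell+1}}\le\big(\mathbb E_{\mathbb P}S_f^{-1/\ell}\big)^{\frac\ell{\ell+1}}\big(\mathbb E_{\mathbb Q}S_f\big)^{\frac1{\ell+1}}\le c^{3/4}.
$$

This proves Eq. (5). The statements about $\rho_E$ follow from Eq. (4). ∎

### 2. Proof of Theorem 2

For a core rule $j$, the term indexed by $J$ in Eq. (6) is

$$
C_J=\Big[x^{|J|}\sum_{j(U)=J}x^{|U|}\tau(U)^2\Big]^{1/2}.
$$

By the Cauchy–Schwarz inequality and Eq. (2), the sets with core $J$ contribute at most $C_J$ to Eq. (3). Thus $\mathcal K(x)\le\mathcal C(x)$.

For the converse, let $c_U=|\tau(U)|(2x)^{|U|/2}$ for $U\neq\emptyset$. For a probability vector $\pi$ on the subsets of $\mathcal E$, let

$$
w_\pi(U)=\sum_{J\subseteq U}\pi_J(2x)^{-|J|}.
$$

A family $\nu$ is $2x$-spread exactly when $\max_\pi\sum_U\nu(U)w_\pi(U)\le1$. Optimizing over the scale of $\nu$ gives

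$$
\mathcal K(2x)^2=\sup_{\nu\ge0}\min_\pi\sum_{U\ne\emptyset}\big[2c_U\sqrt{\nu(U)}-\nu(U)w_\pi(U)\big].
$$

The sum is continuous, concave in $\nu$, and linear in $\pi$, and $\pi$ ranges over a compact convex set. Sion's minimax theorem [27] lets us exchange the two operations, so

$$
\mathcal K(2x)^2=\min_\pi\sum_{U:\,c_U\ne0}\frac{c_U^2}{w_\pi(U)} .
$$

Fix a minimizer $\pi$, and let $j(U)$ index the largest term of $w_\pi(U)$. Then $w_\pi(U)\le2^{|U|}\pi_{j(U)}x^{-|j(U)|}$. In particular, $\pi_J>0$ whenever $C_J>0$. Therefore

$$
\mathcal K(2x)^2\ge\sum_{J:\,C_J>0}\frac{C_J^2}{\pi_J}\ge\Big(\sum_JC_J\Big)^2\ge\mathcal C(x)^2 .\qquad∎
$$

### 3. Proof of Theorem 3

*The model is undetectable.* Replacing $p_{11}$ by zero changes the law by at most $3/d$ in total variation. In the modified model, a random triple of nodes is isolated. Its second moment is the average of $(1-\rho)^{-X}$, where $X$ counts the pairs that meet each of two independent triples.

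Disjoint triples have $X=9$. The triples intersect with probability at most $9/n$, and then $X\le3n$. The second moment is thus at most

$$
(1-\rho)^{-9}+O(e^{3d}/n)=1+o(1).
$$

Hence $\mathcal R\to1$.

*The criterion is large.* Here $b=n/d^2$, so $\ell\sim4d/\log d$. Put $y=4(\log d)/n$. For large $n$, we have $2y\le33\rho/\ell$.

Draw a uniform triangle $T$. Independently for each other node, attach it to exactly one corner, with probability $y/(1+3y)$ per corner, or else leave it unattached. Let $V$ be the set of pendant edges, and let $\nu$ be the law of $U=T\cup V$. Since $U$ determines $T$,

$$
\nu(U)=\nu_0y^{|V|},\qquad\nu_0=\binom n3^{-1}(1+3y)^{-(n-3)} .
$$

For large $n$, every edge set $H$ satisfies $\Pr(H\subseteq T)\le y^{|H|}$. Consequently,

$$
\Pr(J\subseteq U)\le\sum_{H\subseteq J}\Pr(H\subseteq T)\,y^{|J\setminus H|}\le(2y)^{|J|},
$$

and $\nu$ is $2y$-spread. Using $|\tau(U)|\ge(-1)^{|V|}\tau(U)$ and summing over $V$, we find

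$$
\mathcal K(2y)\ge\sqrt{\nu_0y^3}\ \mathbb E_\sigma\sum_T\prod_{e\in T}\epsilon_e\prod_{k\notin T}\Big(1-y\sum_{i\in T}\epsilon_{\{i,k\}}\Big),
$$

where $i$ runs over the corners of $T$ and $k$ over the other nodes.

Every factor in parentheses is positive, because $yb\to0$. The product $\prod_{e\in T}\epsilon_e$ equals $(b-1)^3$, $b-1$, or $0$. We may therefore keep only the triangle on the small block, which gives

$$
\mathcal K(2y)\ge\binom n3^{-1/2}y^{3/2}(b-1)^3(1+3y)^{(n-3)/2}\sim\sqrt6\,(4\log d)^{3/2}.
$$

This diverges. ∎

### 4. Proof of Theorem 4 and of Eq. (9)

The variational formula for the divergence, Jensen's inequality, and Eq. (B2) give

$$
D\ge\mathbb E_{\mathbb P}\log S_f-\log\mathbb E_{\mathbb Q}S_f\ge-\ell\log\mathbb E_{\mathbb P}S_f^{-1/\ell}\ge-\ell\log c .
$$

This is the lower bound in Eq. (8).

For the upper bound, let $\kappa=1+\mathcal K(8\rho)$ and $Z_{\le k}=Z-Z_{>k}$. By Eqs. (1) and (7),

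$$
\mathbb E_{\mathbb Q}Z_{\le k}^2\le(2b^2)^kM(\rho/b^2)\le(2b^2)^k\kappa^2 .
$$

The event $A_k=\{Z>(8b^2)^k\}$ satisfies $\mathbb Q(A_k)\le(8b^2)^{-k}$. With Eq. (B1), this gives

$$
\mathbb P(A_k)\le\big[\mathbb Q(A_k)\,\mathbb E_{\mathbb Q}Z_{\le k}^2\big]^{1/2}+\mathbb E_{\mathbb Q}|Z_{>k}|\le2^{1-k}\kappa .
$$

Therefore

$$
D\le\log(8b^2)\sum_{k\ge0}\min\{1,2^{1-k}\kappa\}\le\log(8b^2)\,(4+\log_2\kappa).
$$

We turn to Eq. (9). By the chain rule,

$$
D(\rho)=\sum_e\mathbb E\,\mathrm{kl}\big(\mathbb E[p_e\mid a_1,\dots,a_{e-1}]\,\big\|\,\rho\big).
$$

Conditioning on more pairs increases each term, by convexity. This proves the left inequality.

For the right inequality, draw $G'$ at density $2\rho$ and give each pair an independent uniform mark in $[0,1]$. The edges of $G'$ with marks below $1/2$ form an instance $G$ at density $\rho$. Apply the chain rule to $G'$ in order of increasing marks.

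The mark of $e$ exceeds $1/2$ with probability $1/2$, independently of $\sigma$ and of the entries of $G$ outside $e$. In that case, the pairs revealed before $e$ and their marks determine those entries. By Jensen's inequality, the term of $e$ is at least $\frac12\mathbb E\,\mathrm{kl}(2\hat p_e\|2\rho)$. By joint convexity, this is at least $\mathbb E\,\mathrm{kl}(\hat p_e\|\rho)$. ∎

### 5. Proof of Theorem 5

(i) If $(1-\eta)\mu'\le\mu$, then the power against $\mu$ is at most $\eta$ plus the power against $\mu'$. The proof of Eq. (B1) uses no symmetry, so the power against $\mu'$ is at most $\delta+\frac12\mathcal K_{\mu'}(4\rho)$. Take the infimum over $\mu'$.

(ii) Let $x=\rho/30\ell$, $K=\mathcal K_\eta(x)$, and $c=(1+K^2)^{-1/2}=\delta^{4/3}$. The polynomials $g$ with $g_\emptyset=0$ and with $g_U^2$ $x$-spread form a compact convex set, over which

$$
\mathcal K_{\mu'}(x)=\max_g\int g(\sqrt x\,\epsilon)\,d\mu' .
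$$

The integral is bilinear in $g$ and in the finite vector of moments of $\mu'$. By the minimax theorem, a single $g$ makes it at least $K$ for every admissible $\mu'$.

The set $\{g(\sqrt x\,\epsilon)<K\}$ has $\mu$-measure less than $1-\eta$. Otherwise, conditioning $\mu$ on that set would give an admissible law with integral below $K$. Outside that set, the polynomial $f=c(1+Kg)$ satisfies $f(\sqrt x\,\epsilon)\ge1/c$, and its squared coefficients are $x$-spread.

Reject $\mathbb Q$ when $S_f\ge1/\delta$. By Proposition A3 and Markov's inequality, the false-alarm probability is at most $\delta$. Against each array outside the exceptional set, the probability of a miss is at most $c\,\delta^{-1/\ell}\le\delta$. ∎
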